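# On the Hardness of Determining the Weisfeiler-Leman Dimension of Subgraph Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-dimensional Weisfeiler-Leman ($k$WL) test is the usual yardstick for the expressive power of graph neural networks. The least $k$ for which it determines the number of copies of a pattern is the WL-dimension of that pattern. Lanzinger and Barceló showed that, for fixed $k$ and fixed label alphabets, one can check in polynomial time whether a labeled pattern has WL-dimension at most $k$. In this paper, we determine how far this result can be improved. With two edge labels, a doubly exponential dependence on $k$ is sufficient and, under the Exponential Time Hypothesis (ETH), necessary. If the vertex alphabet is not fixed, the problem is coNP-complete already for $k=3$, and it is NP-hard to tell dimension at most $3$ from dimension at least $n^{1/2-\varepsilon}$ on patterns with $n$ vertices. For unlabeled patterns, we give an algorithm running in time $2^{O(k^2\log k)}+n^{O(1)}$ and rule out time $2^{o(k^2)}n^{O(1)}$ under ETH. We finally show that the problem is $\Pi_2^p$-complete when $k$ is part of the input.

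## 1 Introduction

**Context.** The ability of graph neural networks (GNNs) to tell graphs apart is governed by the Weisfeiler-Leman hierarchy (Morris et al., 2019; Xu et al., 2019). Higher levels of the hierarchy are expensive. If a task depends on the number of copies of a pattern $H$, one therefore wants the lowest level that determines this number. We call this level the *WL-dimension* of $H$ and write it as $\dim(H)$. We summarize what is known about it.

- *Characterizing the dimension:* The *hereditary treewidth* of $H$ is the largest treewidth of a homomorphic image of $H$. Arvind et al. (2020) showed that it bounds $\dim(H)$ from above, and Neuen (2024) proved equality. Lanzinger and Barceló (2024) extended this to patterns with vertex and edge labels. For unlabeled patterns, hereditary treewidth is within a constant factor of the vertex cover number (Curticapean et al., 2017), so it is easy to approximate.

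- *Computing the dimension:* Arvind et al. (2020) left open whether $\dim(H)\le 2$ can be checked in polynomial time. Lanzinger and Barceló (2024) gave a polynomial time algorithm for every fixed $k$. It rests on the graph minor theorem and Courcelle's theorem, treats the alphabets as fixed, and comes with no explicit dependence on $k$.

The only lower bounds we know of are inherited from treewidth, which is the special case where all vertex labels are distinct. Hardness results for the dimension needed to *identify* a graph (Lichter et al., 2025; OpenAI, 2026) concern a different parameter. It was thus conceivable that computing $\dim(H)$ is about as easy as computing treewidth, with or without labels. We show that it is much harder, and that edge labels make an exponential difference. Our contributions are as follows.

- For fixed alphabets with at least two edge labels, the optimal dependence on $k$ is $2^{2^{\Theta(k)}}$ under ETH. Moreover, an upper estimate of $\dim(H)$ computed in polynomial time must sometimes be exponentially too large, unless P = NP.
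- The alphabets have to be fixed. Otherwise the problem is coNP-complete for every $k\ge3$, and even dimensions $3$ and $n^{1/2-\varepsilon}$ are hard to tell apart.
- For unlabeled patterns, the optimal exponent under ETH is $k^2$, up to a factor $\log k$. With $k$ as part of the input, the problem is $\Pi_2^p$-complete. It therefore lies in neither NP nor coNP unless the polynomial hierarchy collapses.

Four technical lemmas are proved in the appendix.

## 2 Preliminaries

**Labeled graphs.** A *labeled graph* is a finite simple graph $H$ with maps $\lambda:V(H)\to\Sigma$ and $\kappa:E(H)\to\Delta$. It is *plain* if $|\Sigma|=|\Delta|=1$. We write $|H|$ for its number of vertices.

For a partition $\rho$ of $V(H)$, the *quotient* $H/\rho$ has the blocks of $\rho$ as vertices. Two distinct blocks are adjacent if an edge of $H$ joins them. We call $\rho$ *admissible* if every block is an independent set with a single vertex label, and all edges between any two given blocks have the same label. Refinements of admissible partitions are admissible. The *hereditary treewidth* $\mathrm{htw}(H)$ is the maximum of $\mathrm{tw}(H/\rho)$ over admissible $\rho$.

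**WL-dimension.** We use the folklore version of the $k$WL test. Then $\dim(H)$ is the least $k\ge1$ such that any two labeled graphs indistinguishable by $k$WL have equally many subgraphs isomorphic to $H$. The following is all we need to know about the test.

**Proposition 1** (Neuen, 2024; Lanzinger and Barceló, 2024). *Every labeled graph $H$ satisfies $\dim(H)=\max\{1,\mathrm{htw}(H)\}$.*

The problem WLDim asks, given $H$ and $k\ge1$, whether $\dim(H)\le k$. Equivalently, it asks whether $\mathrm{htw}(H)\le k$. For plain graphs, admissibility can be ignored (cf. Arvind et al., 2020, Lemma 3.4).

**Lemma 2.** *If $H$ is plain, then $\mathrm{tw}(H/\rho)\le\mathrm{htw}(H)$ for every partition $\rho$.*

*Proof.* In each block $B$, pick one vertex from every component of $H[B]$ and merge only these. The resulting partition is admissible. In its quotient each block of $\rho$ has become connected, so $H/\rho$ is a minor of that quotient. ∎

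**Treewidth.** We use the following standard facts.

- **(T1)** Treewidth does not increase under taking minors. Deleting a vertex lowers it by at most one, and by exactly one if the vertex is *universal*, i.e., adjacent to all others.
- **(T2)** In a tree decomposition, vertices that pairwise share a bag lie in a common bag. If two vertices share no bag, then some bag contains all their common neighbors.
- **(T3)** If the neighbors of $v$ form a clique, then $\mathrm{tw}(G)=\max\{\mathrm{tw}(G-v),\deg v\}$.
- **(T4)** A *bramble* is a family of connected vertex sets, any two of which intersect or are joined by an edge. Its *order* is the least size of a set meeting all members. The largest order of a bramble in $G$ is $\mathrm{tw}(G)+1$ (Seymour and Thomas, 1993).
- **(T5)** For some constant $C_0$, one can construct in time $t^{O(1)}$ a bipartite graph with at most $C_0t$ edges and treewidth at least $t$. It suffices to subdivide an explicit bounded-degree expander (see Grohe and Marx, 2009).

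**Hard problems.** Our reductions start from three problems.

**Proposition 3.**

1. *Consider CNF formulas with $m$ literal occurrences, at most three per clause and at most three per variable. Under ETH, their satisfiability cannot be decided in time $2^{o(m)}$* (Impagliazzo et al., 2001; Tovey, 1984).
2. *Two Paths asks whether a digraph $D$ with distinct terminals $s_1,s_2,t_1,t_2$ has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$. It is NP-complete* (Fortune et al., 1980). *Their reduction from 3-SAT has linear size, so ETH excludes time $2^{o(\|D\|)}$, where $\|D\|$ counts vertices and arcs.*
3. *Generalized Node Deletion asks, given a graph and integers $s,q$, whether some set of at most $s$ vertices meets every $q$-clique. It is $\Sigma_2^p$-complete* (Rutenburg, 1994).

In Two Paths, we assume that $D$ has no loops and that no arc enters an $s_i$ or leaves a $t_i$. We also assume that all in- and out-degrees are at most two. This is achieved at linear cost by replacing each vertex with a binary in-tree and a binary out-tree that share their root.

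## 3 Determining the WL-dimension of edge-labeled patterns

In this section, we show that two edge labels make WLDim far harder than treewidth.

**Theorem 4.** *Fix $0<\varepsilon<1/2$.*

1. *Let $|\Delta|=2$ and let $\Sigma$ be part of the input. Then WLDim is coNP-complete for every fixed $k\ge3$. It is NP-hard to distinguish $\dim(H)\ge|H|^{1/2-\varepsilon}$ from $\dim(H)\le3$.*
2. *Fix $\Sigma$ and $\Delta$ with $\delta=|\Delta|\ge2$. Under ETH, WLDim cannot be solved in time $2^{o(\delta^k)}|H|^{O(1)}$. It is NP-hard to distinguish $\dim(H)\ge|H|^{1/2-\varepsilon}$ from $\dim(H)\le\log_\delta|H|+4$.*

Before proving the theorem, we illustrate the role of edge labels.

**Example 5.** Let $u,v,w$ be pairwise non-adjacent vertices with the same label. Join a fourth vertex to $v$ by an edge labeled $0$ and to $w$ by an edge labeled $1$. Then $u$ can be merged with $v$ or with $w$, but not with both. ∎

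We use such exclusive choices to make quotients trace disjoint paths in a digraph. Copies of a Two Paths instance then act as crossings, an idea that Guruswami et al. (2003) used for edge-disjoint paths.

**Lemma 6.** *Given an instance $D$ of Two Paths and a bipartite graph $F$ with $\ell$ edges and no isolated vertices, one can construct in polynomial time a labeled graph $H$ with two edge labels and $O(\ell^2\|D\|)$ vertices such that $\mathrm{htw}(H)\ge\mathrm{tw}(F)$ if $D$ is positive, and $\mathrm{htw}(H)\le3$ otherwise.*

*Proof.* Call the vertices of $F$ left and right *hubs*, and order each side. List the edges of $F$ once sorted by left end and once sorted by right end. This gives left hubs $y_1\le\dots\le y_\ell$, right hubs $z_1\le\dots\le z_\ell$ and a permutation $\pi$ with $E(F)=\{y_iz_{\pi(i)}:1\le i\le\ell\}$. Turn the first list into the second by at most $\binom\ell2$ swaps of neighboring entries.

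*The network.* Start with isolated *inputs* $a_1,\dots,a_\ell$, and let the *outputs* be $b_i:=a_i$. For each swap in turn, say of positions $i$ and $i+1$, add a fresh copy of $D$ and the arcs $b_i\to s_1$ and $b_{i+1}\to s_2$. Then redefine $(b_i,b_{i+1}):=(t_2,t_1)$. The resulting digraph $N$ has in- and out-degrees at most two. No arc enters an input or leaves an output.

If $D$ is positive, then $N$ has disjoint paths from $a_i$ to $b_{\pi(i)}$ for all $i$. If $D$ is negative, then
$$\text{disjoint paths } a_i\to b_j \text{ and } a_{i'}\to b_{j'} \text{ with } i<i' \text{ satisfy } j<j'. \tag{1}$$
This follows by induction on the number of swaps. No arc leaves the last copy of $D$, so both paths can be cut back to the previous outputs. Their order changes in the last step only if they traverse that copy from $s_1$ to $t_1$ and from $s_2$ to $t_2$, which is impossible.

*The pattern.* For every vertex and every arc $x$ of $N$, the graph $H$ has an edge $x^-x^+$, called a *segment*. The ends of the segments are partitioned into *groups*, two for each vertex $v$ of $N$:
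$$\{v^+\}\cup\{e^-: e\text{ leaves }v\},\qquad \{v^-\}\cup\{e^+: e\text{ enters }v\}.$$
Add the hubs and the edges $y_ia_i^-$ and $b_i^+z_i$ for all $i$. Finally, add a vertex $c$ adjacent to $e^-$ and $e^+$ for every arc $e$.

Each group, each hub and $c$ receive their own vertex label. A group contains at most two neighbors of $c$. If it contains two, their edges to $c$ are labeled $0$ and $1$. All other edges are labeled $0$.

*The quotients.* A partition is admissible exactly if each non-singleton block lies in a group and has the form $\{v^+,e^-\}$ or $\{e^+,v^-\}$. Necessity follows from the vertex labels and Example 5. For sufficiency, note that groups are independent, that all edges labeled $1$ end in $c$, and that $c$ has only one edge into each such block.

Let $Q$ be an admissible quotient, and orient each segment from $x^-$ to $x^+$. Every block has at most one incoming and one outgoing segment. The segments therefore form disjoint directed paths and cycles. The vertices $a_i^-$ and $b_j^+$ are alone in their groups, so $a_i^-$ begins a path and $b_j^+$ ends one.

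Let $M$ be the multigraph on the hubs with an edge $y_iz_j$ for each of these paths that runs from $a_i^-$ to $b_j^+$. Such paths correspond to disjoint paths $a_i\to b_j$ in $N$. The graph $Q-c$ arises from $M$ by subdividing edges, attaching pendant paths, and adding components that are paths or cycles.

If $D$ is positive, merging along the paths $a_i\to b_{\pi(i)}$ gives $M=F$. Hence $\mathrm{htw}(H)\ge\mathrm{tw}(F)$.

Suppose $D$ is negative. By (1), $M$ has no edges $yz'$ and $y'z$ with $y<y'$ and $z<z'$. Its underlying simple graph is thus a forest, since the least left hub $y$ and the least right hub $z$ of a cycle would be incident with two such edges. Duplicating and subdividing edges of a forest yields treewidth at most two. So $\mathrm{tw}(Q-c)\le2$ and $\mathrm{tw}(Q)\le3$. ∎

The second ingredient trades vertex labels for a logarithmic increase in the dimension.

**Lemma 7.** *Let $H$ use at most $|\Delta|^j$ vertex labels. One can construct in polynomial time a graph $H'$ with one vertex label, edge labels in $\Delta$ and $|H|+j$ vertices such that $\mathrm{htw}(H')=\mathrm{htw}(H)+j$.*

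*Proof.* Encode the vertex labels by distinct words in $\Delta^j$. Add $j$ universal vertices. Label the edge from the $i$th of them to $v\in V(H)$ by the $i$th letter of the code of $\lambda(v)$, and label the edges among them arbitrarily. Then erase the vertex labels.

In an admissible partition of $H'$, the new vertices are singletons, and vertices with different codes lie in different blocks. The admissible partitions of $H'$ are therefore exactly those of $H$, extended by $j$ singletons. The claim follows from (T1). ∎

*Proof of Theorem 4.* For fixed $k$, the problem is in coNP: guess an admissible partition and run the algorithm of Bodlaender (1996) on the quotient.

Apply Lemma 6 to $F=K_{4,4}$, which has treewidth $4$. Then $|H|=O(\|D\|)$, and $\mathrm{htw}(H)\le3$ if and only if $D$ is negative. This proves coNP-hardness for $k=3$. For larger $k$, add $k-3$ universal vertices with all new edges labeled $0$.

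For fixed alphabets, apply Lemma 7 to the same $H$ with $j=\lceil\log_\delta|H|\rceil$, and put $k=j+3$. Then $\delta^k=O(\|D\|)$. An algorithm running in time $2^{o(\delta^k)}|H'|^{O(1)}$ would thus solve Two Paths in time $2^{o(\|D\|)}$.

For the two gaps, take $F$ from (T5) with $t=\lceil\|D\|^{1/\varepsilon}\rceil$, and build $H$ and $H'$ in the same way. Both have $O(t^{2+\varepsilon})$ vertices. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, we have $t\ge|H'|^{1/2-\varepsilon}\ge|H|^{1/2-\varepsilon}$ for large $D$. If $D$ is positive, both patterns have dimension at least $t$. Otherwise $\dim(H)\le3$ and $\dim(H')\le j+3\le\log_\delta|H'|+4$. ∎

## 4 Bounding the dependence on $k$

In this section, we show that a doubly exponential dependence on $k$ suffices, and that plain patterns admit a much faster algorithm. Throughout, we put
$$\tau=(k+1)\,|\Sigma|\,|\Delta|^k.$$

**Theorem 8.** *WLDim can be solved in time $2^{\tau^{O(1)}}|H|^{O(1)}$. For plain patterns, it can be solved in time $2^{O(k^2\log k)}+|H|^{O(1)}$.*

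For fixed alphabets, the first bound has dependence $2^{k^{O(1)}}$ if $|\Delta|=1$ and $2^{2^{O(k)}}$ otherwise. By Theorem 4, this jump is unavoidable under ETH.

We first bound the size of matchings. The partition in the proof follows a construction of Alon and Marshall (1998).

**Lemma 9.** *If $k\ge1$ and $\mathrm{htw}(H)\le k$, then every matching in $H$ has fewer than $k(k+1)^2\tau$ edges.*

*Proof.* Take a tree decomposition of $H$ of width at most $k$, and a coloring $\chi$ with $k+1$ colors that is injective on each bag. Any two colors $i\ne j$ induce a forest. Identify $\Delta$ with $\mathbb Z_{|\Delta|}$. Working outward from a root in each tree, choose a map $f_{ij}=f_{ji}$ from the vertices of this forest to $\Delta$ with $f_{ij}(u)+f_{ij}(v)=\kappa(uv)$ on every edge.

The *type* of $v$ consists of $\lambda(v)$, $\chi(v)$ and the $k$ values $f_{\chi(v)j}(v)$. Adjacent vertices have different types, and these types determine the label of the edge. The partition into types is therefore admissible. Its quotient has at most $\tau$ vertices and treewidth at most $k$, hence at most $k\tau$ edges.

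A matching of size $k(k+1)^2\tau$ would thus contain edges $u_{pq}v_{pq}$, for $0\le p,q\le k$, with all $u_{pq}$ of one type and all $v_{pq}$ of another. Merge the $u_{pq}$ with equal $p$ and the $v_{pq}$ with equal $q$. This refines the partition into types, so it is admissible. Its quotient contains $K_{k+1,k+1}$, which has treewidth $k+1$, a contradiction. ∎

In particular, let $H$ have dimension $k$ and at least one edge, and let $x$ be the number of vertices in a maximal matching. Every quotient has a vertex cover of size at most $x$. For fixed alphabets, this gives $k\le x=O(k^4\delta^k)$, where $\delta=|\Delta|$. For $\delta\ge2$, Theorem 4 shows that no polynomial time upper estimate achieves $O(\delta^{(1/2-\varepsilon)k})$ unless P = NP.

We need two more lemmas, proved in Appendix A. The first uses the common-neighbor argument familiar from Bodlaender et al. (2013). The second is in the spirit of the quadratic kernels of Chen et al. (2009) and Jansen (2015).

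**Lemma 10.** *A graph with treewidth greater than $k$ and a vertex cover of size at most $x$ has a subgraph with treewidth greater than $k$ and at most $(k+2)x^3$ edges.*

**Lemma 11.** *Given a plain graph $H$ and a vertex cover of size $x\ge1$, one can find in polynomial time a subgraph $H'$ with $|H'|\le x^2+x$ and $\mathrm{htw}(H')=\mathrm{htw}(H)$.*

*Proof of Theorem 8.* We may assume that $H$ has an edge. Compute a maximal matching, and reject if it violates the bound of Lemma 9. Otherwise its vertices form a vertex cover $X$ of size $x=\tau^{O(1)}$.

Suppose $\rho$ is admissible and $\mathrm{tw}(H/\rho)>k$. Apply Lemma 10 to $H/\rho$, and choose a preimage in $H$ for each edge of the resulting subgraph. The ends of these edges form a set $W$ of size at most $w=2(k+2)x^3$. Turning all vertices outside $W$ into singletons preserves admissibility and keeps the treewidth above $k$.

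Call two vertices outside $X$ *twins* if they have the same label, the same neighbors and the same edge labels toward them. There are at most $|\Sigma|(|\Delta|+1)^x$ classes of twins, and permuting twins is an automorphism. We may thus assume that $W$ uses only $X$ and the first $w$ members of each class. This leaves $2^{\tau^{O(1)}}$ choices for $W$ and its partition. For each choice, test admissibility, and test the treewidth in time $2^{O(k^3)}|H|$ (Bodlaender, 1996).

Now let $H$ be plain. A matching with at least $C_0(k+1)$ edges can be folded onto the graph from (T5) for $t=k+1$. In that case we reject, by Lemma 2. Otherwise $x=O(k)$, and Lemma 11 leaves $n=O(k^2)$ vertices. Try all partitions, of which there are at most $n^n$, and compute each treewidth in time $2^nn^{O(1)}$ (Bodlaender et al., 2012). ∎

We note a gap in the labeled case of the earlier algorithm. The formula in Appendix C of Lanzinger and Barceló (2024) requires each branch set of a minor to carry a single vertex label. To see what this misses, subdivide all edges of $K_4$, give all vertices distinct labels, and split one subdivision vertex into two leaves with the same label. This pattern has treewidth $2$ and hereditary treewidth $3$, but the formula finds no $K_4$. Theorem 8 does not use that formula, and confirms their statement for fixed alphabets.

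## 5 Determining the WL-dimension of plain patterns

We now turn to lower bounds without labels. By Lemma 2, any vertices may be merged, so the reductions must make unwanted merges useless.

**Theorem 12.** *The following hold for plain patterns.*

1. *Under ETH, WLDim cannot be solved in time $2^{o(k^2)}|H|^{O(1)}$.*
2. *WLDim is $\Pi_2^p$-complete.*

For the first part we use an intermediate problem. An instance of *Row Cover* consists of *rows* $A$, *columns* $B$, *target cells* $T\subseteq A\times B$, and a list of *tiles*, each a subset of $B$. Placing a tile $S$ in row $a$ covers the cells $\{a\}\times S$. The question is whether each tile can be placed in one row so that all target cells are covered.

**Lemma 13.** *A formula as in Proposition 3(1) can be transformed in polynomial time into an equivalent instance of Row Cover with $|A|\ge2$ and $|A|+|B|=O(\sqrt m)$.*

The difficulty is to confine each tile to two prescribed rows using only constantly many cells. We weight the cells so that a tile meant for rows $h$ and $a$ has total weight $(y-h)^2(y-a)^2$ in row $y$, and we force every solution to have weight zero. Appendix B gives the proof.

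*Proof of Theorem 12(1).* Take the instance from Lemma 13, and put $n=|A|+|B|$ and $k=n-2$. The vertices of $H$ are the rows, columns and tiles. All pairs in $A\cup B$ are adjacent except the target cells. Each tile is adjacent exactly to its columns. Since $k^2=O(m)$, it suffices to show that $\mathrm{htw}(H)>k$ if and only if the target cells can be covered.

If they can, merging each tile with its row yields $K_n$, which has treewidth $k+1$.

Conversely, let $\mathrm{tw}(H/\rho)>k$. A block consisting of tiles is adjacent only to blocks that meet $B$. These form a clique of size at most $|B|\le k$. By (T3), deleting all blocks consisting of tiles leaves a graph of treewidth at least $n-1$. It has at most $n$ vertices, so it is $K_n$, and each of its blocks contains exactly one element of $A\cup B$. For a target cell $(a,b)$, the edge between the blocks of $a$ and $b$ can only come from a tile that contains $b$ and is merged with $a$. Hence the tiles merged with rows cover $T$. ∎

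For the second part, we neutralize unwanted merges by taking two copies of a graph. Given a graph $G$ with a distinguished vertex $b$ and a set $S\subseteq V(G)\setminus\{b\}$, let $G_S$ be $G$ with all edges from $b$ to $S$ added.

**Lemma 14.** *Let $|G|\ge2$. Form $H$ from two copies of $G$ by adding all edges between them and attaching $m$ new leaves to each copy of $b$. Then*
$$\mathrm{htw}(H)=|G|+\max_{|S|\le m}\mathrm{tw}(G_S).$$

*Proof.* For $|S|\le m$, merging new leaves into $S$ produces two completely joined copies of $G_S$. In any tree decomposition of this join, one copy lies in a bag. Indeed, by (T2), either the first copy does, or two of its vertices share no bag and then the second copy does. That copy can be completed to a clique without increasing the width, and its vertices then become universal. So the width is at least $|G|+\mathrm{tw}(G_S)$.

Conversely, consider any quotient of $H$. A block consisting of new leaves has at most two neighbors, and they form a clique. By (T3) and $|G|\ge2$, we may discard these blocks.

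Let $V_1,V_2$ be the two copies. Let $M$ be the set of vertices of $V_1\cup V_2$ that share a block with another such vertex. By symmetry, assume $|M\cap V_2|\ge|M|/2$. The number of blocks meeting $V_2\cup M$ is at most
$$|V_2\setminus M|+|M|/2\le|G|.$$
Delete them. Every remaining block contains exactly one vertex of $V_1$. Every remaining edge comes from the first copy of $G$ or from one of its $m$ new leaves. What remains is therefore a subgraph of some $G_S$ with $|S|\le m$, and (T1) gives the upper bound. ∎

It remains to show that choosing $S$ is hard. We use graphs made of two cliques, as in the NP-hardness proof for treewidth by Arnborg et al. (1987). The proof is in Appendix C.

**Lemma 15.** *Given a graph $Y$ and integers $2\le p<|Y|$ and $0\le m\le|Y|$, one can compute in polynomial time a graph $G$, a vertex $b$ and an integer $K\ge1$ with the following property. We have $\max_{|S|\le m}\mathrm{tw}(G_S)>K$ if and only if some set of at most $m$ vertices of $Y$ meets every $p$-clique at least twice.*

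*Proof of Theorem 12(2).* The problem is in $\Pi_2^p$, since it asks whether every quotient has a tree decomposition of width at most $k$.

Let $(Y_0,s,q)$ be an instance of Generalized Node Deletion. After handling trivial instances and adding isolated vertices, we have $q\ge2$ and $s,q<|Y_0|$. Obtain $Y$ by adding a universal vertex $u$, and put $p=q+1$ and $m=s+1$. We claim that the instance is positive if and only if some set $Z$ of at most $m$ vertices meets every $p$-clique of $Y$ at least twice.

Suppose $Z_0$ has size at most $s$ and meets all $q$-cliques of $Y_0$. Then $Z_0\cup\{u\}$ meets every $p$-clique containing $u$ at least twice. The same holds for a $p$-clique avoiding $u$, since $Z_0$ meets each of its $q$-subsets.

Conversely, suppose $Z$ is given. If $u\in Z$, then $Z\setminus\{u\}$ meets every $q$-clique of $Y_0$. If $u\notin Z$, then $Z$ meets every such clique at least twice, so we may remove any one of its vertices, if it has one. This proves the claim.

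Now apply Lemmas 15 and 14. The resulting pattern satisfies $\mathrm{htw}(H)\le|G|+K$ if and only if $(Y_0,s,q)$ is negative. ∎

## 6 Conclusions and Limitations

We have shown that polynomial time recognition of patterns of WL-dimension at most $k$ depends on fixing both $k$ and the alphabets. Under ETH, the optimal dependence on $k$ is $2^{2^{\Theta(k)}}$ with two edge labels. For plain patterns its exponent is nearly quadratic. Edge labels also turn a parameter with a simple constant-factor approximation into one whose efficient estimates can be exponentially too large.

Some gaps remain. Our bounds for plain patterns differ by a factor $\log k$ in the exponent, and we do not settle $k\le2$ for unbounded alphabets. All lower bounds rest on complexity assumptions and concern large, specially constructed patterns. For small patterns, enumerating the quotients remains a practical method.

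## References

- N. Alon, T. H. Marshall. Homomorphisms of edge-colored graphs and Coxeter groups. *J. Algebraic Combin.*, 1998.
- S. Arnborg, D. Corneil, A. Proskurowski. Complexity of finding embeddings in a $k$-tree. *SIAM J. Algebraic Discrete Methods*, 1987.
- V. Arvind, F. Fuhlbrück, J. Köbler, O. Verbitsky. On Weisfeiler-Leman invariance: subgraph counts and related graph properties. *JCSS*, 2020.
- H. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*, 1996.
- H. Bodlaender, F. Fomin, A. Koster, D. Kratsch, D. Thilikos. On exact algorithms for treewidth. *ACM Trans. Algorithms*, 2012.
- H. Bodlaender, B. Jansen, S. Kratsch. Preprocessing for treewidth: a combinatorial analysis through kernelization. *SIAM J. Discrete Math.*, 2013.
- J. Chen, I. Kanj, J. Meng, G. Xia, F. Zhang. On the pseudo-achromatic number problem. *Theor. Comput. Sci.*, 2009.
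- R. Curticapean, H. Dell, D. Marx. Homomorphisms are a good basis for counting small subgraphs. *STOC*, 2017.
- S. Fortune, J. Hopcroft, J. Wyllie. The directed subgraph homeomorphism problem. *Theor. Comput. Sci.*, 1980.
- M. Grohe, D. Marx. On tree width, bramble size, and expansion. *JCTB*, 2009.
- V. Guruswami, S. Khanna, R. Rajaraman, B. Shepherd, M. Yannakakis. Near-optimal hardness results and approximation algorithms for edge-disjoint paths and related problems. *JCSS*, 2003.
- R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
- B. Jansen. On sparsification for computing treewidth. *Algorithmica*, 2015.
- M. Lanzinger, P. Barceló. On the power of the Weisfeiler-Leman test for graph motif parameters. *ICLR*, 2024. arXiv:2309.17053.
- M. Lichter, S. Raßmann, P. Schweitzer. Computational complexity of the Weisfeiler-Leman dimension. *CSL*, 2025.
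- C. Morris et al. Weisfeiler and Leman go neural: higher-order graph neural networks. *AAAI*, 2019.
- D. Neuen. Homomorphism-distinguishing closedness for graphs of bounded tree-width. *STACS*, 2024.
- OpenAI. The complexity of identifying a graph by Weisfeiler–Leman refinement. Preprint, github.com/openai/math, 2026.
- V. Rutenburg. Propositional truth maintenance systems: classification and complexity analysis. *Ann. Math. Artif. Intell.*, 1994.
- P. Seymour, R. Thomas. Graph searching and a min-max theorem for tree-width. *JCTB*, 1993.
- C. Tovey. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.*, 1984.
- K. Xu, W. Hu, J. Leskovec, S. Jegelka. How powerful are graph neural networks? *ICLR*, 2019.

## A Technical Details for Section 4

*Proof of Lemma 10.* Let $Q$ be the graph and $X$ the vertex cover. For each pair in $X$, mark $k+2$ common neighbors outside $X$, or all of them if there are fewer. Among the unmarked vertices outside $X$, if there are any, choose $z$ of maximum degree. Let $Q'$ be induced by $X$, the marked vertices and $z$. Its number of edges is at most
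$$\binom x2+x\left((k+2)\binom x2+1\right)\le(k+2)x^3.$$

Suppose $Q'$ has a tree decomposition of width at most $k$. Any two neighbors of an unmarked vertex outside $X$ have $k+2$ common neighbors in $Q'$. By (T2), the neighborhood of each such vertex lies in a bag. Also by (T2), $z$ lies in a bag together with all its neighbors, so $\deg z\le k$.

Hence every vertex missing from $Q'$ has degree at most $k$, and can be added together with its neighbors in a new leaf bag. This gives $\mathrm{tw}(Q)\le k$, a contradiction. ∎

*Proof of Lemma 11.* Let $X$ be the vertex cover and $I=V(H)\setminus X$. Assign as many vertices of $I$ as possible to one neighbor each, so that no vertex of $X$ receives more than $x$. This is a bipartite matching problem. Obtain $H'$ by deleting the unassigned vertices of $I$. Then $|H'|\le x+x^2$, and $\mathrm{htw}(H')\le\mathrm{htw}(H)$ by Lemma 2.

Let $X_1\subseteq X$ and $I_1\subseteq I$ be the smallest sets such that $I_1$ contains all unassigned vertices, $X_1$ contains all neighbors of $I_1$, and $I_1$ contains all vertices assigned to $X_1$. Each vertex of $X_1$ receives exactly $x$ vertices, since otherwise an alternating path would enlarge the assignment. If $X_1$ is empty, only isolated vertices were deleted and we are done.

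Otherwise, let $H_0=H-X_1-I_1$. Let $Q$ be a quotient of $H_0$ of maximum treewidth. If $H_0$ is empty, let $Q$ consist of a single block, empty for now. The vertices of $I_1$ are isolated in $H-X_1$. So deleting the blocks that meet $X_1$ from any quotient of $H$ leaves a subgraph of a quotient of $H_0$, plus isolated vertices. Therefore
$$\mathrm{htw}(H)\le|X_1|+\mathrm{tw}(Q).$$

By (T4), $Q$ has a bramble of order $\mathrm{tw}(Q)+1$. Let $S$ be a smallest set meeting all its members. Since $Q$ has a vertex cover of size at most $x-|X_1|$, we have $|S|\le x-|X_1|+1$.

For each $u\in X_1$, put one vertex assigned to $u$ into each block of $S$, and merge one with each other vertex of $X_1$. This needs $|S|+|X_1|-1\le x$ vertices, which are available. The resulting quotient of $H'$ contains $Q$ and a clique on $X_1$ completely joined to $S$. Adding the vertices of this clique to the bramble as singletons raises its order by $|X_1|$. By (T4) and Lemma 2, $\mathrm{htw}(H')\ge|X_1|+\mathrm{tw}(Q)$. ∎

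## B Proof of Lemma 13

Let $r=\lceil\sqrt m\rceil$ and $A=\{1,\dots,2r\}$. Distribute the variables over the first $r$ rows and the clauses over the other $r$ rows, with at most $r$ per row. A literal occurrence $o$ has a *home row* $h_o$, that of its variable, and an *away row* $a_o$, that of its clause. Each row belongs to at most $3r$ occurrences.

**Demands.** Each clause creates a *demand* in its row, *served* by the occurrences in the clause. Each pair of a positive and a negative occurrence of one variable creates a demand in the row of that variable, served by these two occurrences.

A *good placement* sends each occurrence to one of its two rows so that every demand is served by an occurrence sent to its row. A good placement exists if and only if the formula is satisfiable. Given a satisfying assignment, send exactly the true occurrences away. Conversely, the occurrences sent away by a good placement are consistent and meet every clause.

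Create $2r$ columns for variable demands and $r$ further columns for clause demands. Give each demand a column of its kind, using distinct columns within a row. This is possible because a variable creates at most two demands. Make the resulting cells targets.

Let $P_o$ be the set of columns of the demands served by $o$. In either row of $o$, the targets covered by $P_o$ are exactly the demands of that row served by $o$.

**Addresses.** Put $L=2r+2$ and
$$p_o(y)=(y-h_o)^2(y-a_o)^2.$$
As a polynomial in $-y$, this has non-negative integer coefficients with sum $(1+h_o)^2(1+a_o)^2<L^4$. Let $q_1,\dots,q_{20}$ list the polynomials $L^j(-y)^i$ with $0\le i\le4$ and $0\le j\le3$. Writing the coefficients in base $L$ gives
$$p_o=\sum_{\nu=1}^{20}d_{o,\nu}\,q_\nu,\qquad 0\le d_{o,\nu}<L.$$

Create an *address column* $(\nu,\sigma,u)$ for all $1\le\nu\le20$, $\sigma\in\{+1,-1\}$ and $0\le u\le14r+1$. Its cell in row $y$ has *weight* $\sigma u\,q_\nu(y)$. For offsets $u_{o,\nu}\in\{0,\dots,12r\}$, define
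$$K_o=\bigcup_{\nu=1}^{20}\big\{(\nu,+1,u_{o,\nu}+d_{o,\nu}),\ (\nu,-1,u_{o,\nu})\big\}.$$
Whatever the offsets, $|K_o|=40$ and the cells $\{y\}\times K_o$ have total weight $p_o(y)$.

Choose the offsets greedily so that $K_o$ and $K_{o'}$ are disjoint whenever $o\ne o'$ share a row. Fewer than $6r$ other occurrences share a row with $o$, and each excludes at most two values of $u_{o,\nu}$. So a value is always available.

Make all cells in $\{h_o,a_o\}\times K_o$ targets. There are exactly $80m$ such cells, and their total weight is $\sum_o\big(p_o(h_o)+p_o(a_o)\big)=0$. Each occurrence $o$ contributes two tiles, $K_o\cup P_o$ and $K_o$. The instance has $O(r)$ rows and columns.

**Correctness.** Given a good placement, put $K_o\cup P_o$ in the row chosen for $o$, and put $K_o$ in the other row of $o$. This covers all targets.

Conversely, suppose all targets are covered. The $2m$ tiles contain $80m$ address columns, counted with multiplicity. They must therefore cover each target address cell exactly once, and cover no other address cell. So their weights sum to zero.

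A tile of $o$ placed in row $y$ has weight $p_o(y)\ge0$, with equality only for $y\in\{h_o,a_o\}$. Hence every tile of $o$ lies in one of the two rows of $o$. The positions of the tiles $K_o\cup P_o$ then form a good placement. ∎

## C Proof of Lemma 15

Let $n=|Y|$ and $W=2n^2(n-p)-n^2+n$. Since $p<n$, we have $W>m$. The graph $G$ consists of two disjoint cliques $A$ and $B$ and some edges between them. The clique $A$ is a disjoint union of *classes* $A_v$ of size $W$, one for each $v\in V(Y)$. The clique $B$ contains:

- the vertex $b$, with no neighbor in $A$;
- for each pair $\{u,v\}$ of distinct vertices of $Y$, $2n^2$ vertices whose neighborhood in $A$ is $A_u\cup A_v$, and one more such vertex if $uv\in E(Y)$;
- for each $v\in V(Y)$, $n-\deg v$ vertices whose neighborhood in $A$ is $A_v$.

As $B$ is a clique, it suffices to consider sets $S\subseteq A$. Fix one with $|S|\le m$. For nonempty $P\subseteq A$, let $\mathrm{cost}(P)=|N_{G_S}(P)\cap B|-|P|$. Then
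$$\mathrm{tw}(G_S)=|A|+\min_{\text{orderings of }A}\ \max_{\text{nonempty prefixes }P}\mathrm{cost}(P). \tag{2}$$
To see this, recall that treewidth is the least possible maximum degree at elimination in an elimination ordering, and that any given clique may be eliminated last (see Bodlaender et al., 2012). Eliminate $B$ last. When the final vertex of a prefix $P$ is eliminated, its neighbors are $A\setminus P$ and $N_{G_S}(P)\cap B$. Vertices of $B$ are eliminated with degree at most $|B|-1$, which is already reached for $P=A$. This proves (2).

Suppose $P$ meets exactly the classes $A_v$ with $v\in U$. Let $j=|U|$, and let $e(U)$ be the number of edges of $Y$ within $U$. In $G$, the set $P$ has $n^2j(2n-j-1)+jn-e(U)$ neighbors in $B$. Hence
$$\mathrm{cost}(P)=g(j)-e(U)+\big((j-1)W+1-|P|\big)+\mathbf 1[P\cap S\ne\emptyset], \tag{3}$$
where
$$g(j)=n^2j(2n-j-1)+jn-(j-1)W-1.$$
We have $g(j)-g(j-1)=2n^2(p-j)+n^2$. Thus $g(j)\le g(p)-n^2$ for all $j\ne p$. Put $\theta=g(p)-\binom p2$ and $K=|A|+\theta$. Both are positive, since $g(p)\ge g(1)+n^2>n^2$.

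Let $\bar S=\{v:A_v\cap S\ne\emptyset\}$. We claim that $\mathrm{tw}(G_S)\le K$ if and only if some $p$-clique of $Y$ has at most one vertex in $\bar S$.

Suppose all prefixes of some ordering have cost at most $\theta$. The shortest prefix $P$ meeting $p$ classes has $|P|\le(p-1)W+1$. By (3), its cost can be at most $\theta$ only if $U$ is a clique, $|P|=(p-1)W+1$ and $P\cap S=\emptyset$. Then $P$ contains $p-1$ entire classes, none of which meets $S$. So $U$ is the required clique.

Conversely, suppose $U$ is such a clique. Order $A$ class by class, starting with the classes of $U$. If $U$ has a vertex in $\bar S$, put its class in position $p$. Begin the $p$th class with a vertex outside $S$, which exists because $W>m$.

Every prefix meeting $j$ classes has size at least $(j-1)W+1$. For $j\ne p$, its cost is therefore at most $g(j)+1\le g(p)-n^2+1\le\theta$. For $j=p$, the shortest prefix avoids $S$ and costs exactly $\theta$. For every longer prefix with $j=p$, the third term of (3) is at most $-1$, so its cost is also at most $\theta$. By (2), this proves the claim.

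Finally, $\bar S$ ranges over all sets of at most $m$ vertices of $Y$. The lemma follows. ∎
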